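# Discrete regression graphs and their covering models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: A covering model drops some constraints of a given model in order to simplify its fitting. For a joint response in a regression graph, the usual choice is the unconstrained regression on all its parents. We show, for discrete variables, how little this choice can be improved. All algebraic models, graphical or not, are admitted as competitors, and simplicity is measured by the ML degree, the number of complex solutions of the likelihood equations. Suppose that a connected joint response and its parents have $K$ level combinations and that its regression has ML degree $D_g$. Then every covering model with at most $(1-\varepsilon)K/2$ parameters has ML degree at least $D_g^{c\varepsilon^2}$, for an absolute constant $c>0$. The fraction one half cannot be raised in general. Take a covariance graph in $n$ binary variables formed by a fixed number, at least three, of equally long chains joined to a central node. As $n$ grows, the smallest attainable ML degree is $1$ when $(1+1/n)K/2$ parameters are permitted, and $D_g^{1-o(1)}$ when only $(1-1/n)K/2$ are permitted. The proofs combine a binomial lower bound for ML degrees with a quantitative Sylvester–Gallai theorem.

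## 1 Introduction

A regression graph describes the independences in an ordered sequence of single or joint responses. Its missing edges can reduce the number of parameters greatly, but they often make the likelihood equations hard to solve. One may then turn to a ***covering model***, a larger model that retains only some of the constraints; see Cox and Wermuth (1990). The model of actual interest is called the ***reduced model***.

Wermuth and Sadeghi (2012) point out that no systematic search for good covering models had been made, and they give first results for regression graphs. Their covering models arise by adding edges. In particular, one may couple all components of a joint response and give each of them the same parents. The resulting unconstrained regression has estimates in closed form.

To see what this costs, take $n$ binary responses, $n$ odd, whose covariance graph is a chain. The reduced model has $n(n+1)/2$ parameters and the unconstrained model has $2^n-1$. One does somewhat better by retaining the independence of the two halves on either side of the middle node. This gives a directed acyclic graph model, again with explicit estimates, and with slightly more than $2^{n-1}$ parameters.

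A wide range remains between $n(n+1)/2$ and $2^{n-1}$. A covering model need not be graphical, since it may use context-specific independences or arbitrary polynomial constraints. Nor need one insist on a closed form. One could therefore hope for a gradual exchange, in which additional parameters buy simpler likelihood equations.

We prove that, for discrete variables and in terms of the number of solutions of these equations, little can be bought in this range. A covering model may stay below half the size of the relevant contingency table by a fixed proportion only if its number of solutions is at least a fixed power of that of the reduced regression. This holds for every connected joint response in every regression graph. For some trees the power tends to one, and the number of solutions then falls to one within a narrow window around half the size of the table.

Section 2 gives the definitions and states the two main theorems. Section 3 collects the earlier results that we use. Section 4 proves a lower bound for algebraic models in general; readers interested mainly in graphs need from it only Definition 3 and Corollary 1. The two theorems are proved in Section 5, with one counting argument left to the Appendix.

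## 2 Concepts, notation and two theorems

Each node $i$ of a regression graph with node set $N$ represents a variable with $k_i\ge2$ levels. Deleting all arrows leaves the ***connected components*** $g_1,\dots,g_J$. Those of the responses have dashed lines as edges and those of the context variables have full lines. With $\mathrm{pa}(A)$ the set of parents of nodes in $A$, a positive distribution in the model factorises as

$$f_N=\prod_{j}f_{g_j|\mathrm{pa}(g_j)}. \tag{1}$$

Fix a response component $g$ with $n$ nodes. A nonempty subset of $g$ is ***connected*** if it induces a connected graph of dashed lines. The ***regression of $g$*** consists of the positive conditional distributions $f_{g|\mathrm{pa}(g)}$ whose margins satisfy

$$f_{A|\mathrm{pa}(g)}=\prod_{C}f_{C|\mathrm{pa}(C)}\qquad\text{for all }A\subseteq g, \tag{2}$$

where $C$ runs through the maximal connected subsets of $A$. This is the usual discrete model, named type IV by Drton (2009).

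The level combinations of $g\cup\mathrm{pa}(g)$ are the ***cells***. We denote their number by $K$ and the dimension of the regression by $d_g$. Let $M_g$ be the set of joint distributions obtained when the factor for $g$ in (1) varies subject to (2), while the other factors are held at fixed positive values.

An ***algebraic model*** is identified with its Zariski closure in the complex hyperplane $\sum p_x=1$, which we take to be irreducible. Its ***number of parameters*** is its dimension. Its ***ML degree*** is the number of critical points of $\sum u_x\log p_x$, for general data $u$, among the smooth complex points with no zero coordinate; see Catanese et al. (2006). Estimates that are rational functions of the counts correspond to ML degree one. We write $D_g$ for the ML degree of $M_g$.

**Definition 1.** *A covering model for the regression of $g$ is an algebraic model that contains $M_g$, for some choice of the fixed factors.*

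This includes every algebraic model that contains the whole regression graph model. It also includes every algebraic enlargement of the one regression, with the other factors kept fixed. Singularities are allowed. If a model has several irreducible components, our bounds apply to one that contains $M_g$.

The unconstrained regression of $g$ on $\mathrm{pa}(g)$ is a covering model with fewer than $K$ parameters and ML degree one. The first theorem says what happens below $K/2$.

**Theorem 1.** *Let $g$ be a connected response component of a regression graph for discrete variables and let $0<\varepsilon<1$. Every covering model for the regression of $g$ with at most $(1-\varepsilon)K/2$ parameters has ML degree*

$$D\;\ge\;(36K/d_g)^{\varepsilon^2d_g/7200}\;\ge\;D_g^{\,\varepsilon^2/64800}.$$

We have not tried to optimise the constants. As an illustration, take seemingly unrelated regressions with $n$ binary responses, a complete covariance graph, and a separate binary regressor for each response. Here $K=4^n$ and $d_g=3^n-1$. Adding all missing arrows gives $4^n-2^n$ parameters and one solution. With at most $4^{n-1}$ parameters, every covering model has at least $\exp(c\,n3^n)$ solutions, for an absolute constant $c>0$.

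The second theorem shows that one half is the right fraction and that the change can be abrupt. A ***spider*** with $\ell$ legs of length $L$ consists of $\ell$ disjoint chains, each in $L$ nodes, and of a central node coupled to one end of each chain. We take it as a covariance graph without parents, so that $n=\ell L+1$. For $\ell=2$ it is a chain.

**Theorem 2.** *Fix $\ell\ge2$, take the covariance graph model of the spider for binary variables, and let $L\to\infty$.*

*(i) There is a covering model with ML degree one and $2^{n-1}+\ell(2^L-1)$ parameters. For large $L$, this number is below $(1+1/n)2^{n-1}$.*

*(ii) Every covering model with at most $(1-1/n)2^{n-1}$ parameters has ML degree $D$ with $\log_2D\ge(1-o(1))\,nL^{\ell}$.*

*(iii) For $\ell\ge3$, the reduced model has $\log_2D_g=(1+o(1))\,nL^\ell$, so that $D\ge D_g^{1-o(1)}$ in (ii). For $\ell=2$, one has $D\ge D_g^{1/2-o(1)}$ in (ii).*

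Earlier work treats mainly the ML degree of one given model. Drton and Richardson (2008b) show that a Gaussian covariance graph model has a rational estimator exactly when it is Markov equivalent to a directed acyclic graph model. Huh (2014) and Duarte, Marigliano and Sturmfels (2021) characterise the discrete models with rational estimators. Boege, Petrović and Sturmfels (2022) compute ML degrees of small marginal independence models. Gross and Rodriguez (2014) bound the ML degree of a given variety from below by using data with zeros. Améndola, Oldekop and Wiesmann (2025) prove that the ML degree of a toric model does not increase on passing to a face.

Containment alone gives no inequality between ML degrees, because the saturated model contains all others. We have not found in the literature a bound for all covering models of a regression graph, nor the growth rate in Theorem 2(iii).

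## 3 Some earlier results on parameters, equations and points

For a connected $C\subseteq g$, put

$$d_C=\prod_{i\in C}(k_i-1)\prod_{i\in\mathrm{pa}(C)}k_i .$$

Notice that $d_C\le d_{C'}$ whenever $C\subseteq C'$. After one reference level is chosen for each response, there are $d_C$ probabilities $f_{C|\mathrm{pa}(C)}$ in which no variable of $C$ is at its reference level.

**Proposition 1.** (Drton and Richardson, 2008a; Drton, 2009, Section 3.) *These probabilities parametrise the regression of $g$, and $d_g=\sum_Cd_C$. Each conditional cell probability is a signed sum of products of parameters, where the factors of each product belong to pairwise disjoint connected sets.*

The parameters are linear functions of the conditional cell probabilities. Hence the parametrisation identifies $\mathbb C^{d_g}$ with the Zariski closure of $M_g$.

For upper bounds, we use the multihomogeneous form of Bézout's theorem.

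**Proposition 2.** (Morgan and Sommese, 1987.) *Let $a_1+a_2+a_3$ polynomial equations be given in three groups of $a_1,a_2,a_3$ unknowns, each of degree at most $b_j$ in group $j$. The number of isolated solutions is at most*

$$\frac{(a_1+a_2+a_3)!}{a_1!\,a_2!\,a_3!}\,b_1^{a_1}b_2^{a_2}b_3^{a_3}.$$

For lower bounds, we count points in special fibres of a finite map.

**Proposition 3.** (Shafarevich, 2013, Chapter 2, Section 6.3.) *For a finite surjective map of degree $D$ from an irreducible complex variety to a normal one, every fibre has at most $D$ points and a general fibre has exactly $D$.*

Finally, let $P$ be a finite set of distinct points in a complex projective space. The ***degree*** of $z$ in $P$ is the number of other points $y\in P$ for which the line through $z$ and $y$ contains a third point of $P$. The next result sharpens one of Barak et al. (2013). Its authors state it in affine space, which is equivalent by choosing a chart that contains $P$.

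**Proposition 4.** (Dvir, Saraf and Wigderson, 2014.) *If $\delta>0$ and every point of $P$ has degree at least $\delta|P|$, then $P$ lies in a projective subspace of dimension at most $12/\delta$.*

## 4 Using limits of a model to count solutions

In this section, $T$ is a torus $(\mathbb C^*)^r$ and a ***variety*** is an irreducible closed subvariety of a torus. 'General' means outside some proper Zariski closed subset. For $w\in\mathbb Z^r$, put $s^w=(s^{w_1},\dots,s^{w_r})$.

For a subtorus $\sigma$, we write $w\in\sigma$ if $s^w\in\sigma$ for all $s$. The space $\sigma^\perp\subseteq\mathbb C^r$ annihilating these $w$ is the space of data for the torus $T/\sigma$. The closure of the image of a variety $X$ in $T/\sigma$ is denoted by $X/\sigma$.

At a smooth point $p$ of $X$, let $\tau_p$ consist of the vectors $(\xi_i/p_i)$ with $\xi$ tangent to $X$. The pairs of critical points and data form

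$$\Lambda(X)=\{(p,u):\ p\text{ smooth on }X,\ u\cdot\tau_p=0\}.$$

This is a vector bundle over the smooth locus, and is irreducible of dimension $r$. The ML degree $D(X)$ is the number of its points over a general $u$. For general $u$, these points avoid any given proper closed subset of $\Lambda(X)$.

Let $(p(s),u(s))$ be a holomorphic curve in $\Lambda(X)$ for small $s\neq0$, with $p$ meromorphic and $u$ holomorphic at $0$. If $h$ is the vector of orders of $p$ at $0$, then taking the residue of $\sum u_ip_i'/p_i=0$ gives

$$h\cdot u(0)=0. \tag{3}$$

Residues are used in this way by Huh (2013) and by Sattelberger and van der Veer (2023). The next lemma is also known; Selyanin (2025, Remark 5.39) refers to Esterov for it. We include a short proof.

**Lemma 1.** *$D(X)=0$ if and only if $X$ is invariant under $s^h$ for some $h\ne0$ and all $s$.*

*Proof.* Invariance puts $h$ in every $\tau_p$, so that only data with $h\cdot u=0$ have critical points.

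Conversely, if $D(X)=0$, every nonempty fibre of $\Lambda(X)\to\mathbb C^r$ contains an algebraic curve. Some $p_i$ is not constant on this curve and so has a zero on its smooth completion. By (3), $h\cdot u=0$ for some integer vector $h\ne0$. An irreducible complex variety is not a countable union of proper closed subsets, so one $h$ serves for all of $\Lambda(X)$. Then $h\in\tau_p$ at every smooth point, and the flow $s^h$ preserves $X$. ∎

Let $S(X)$ be the largest subtorus that leaves $X$ invariant, and put

$$\mu(X)=D(X/S(X)).$$

By Lemma 1, $\mu(X)\ge1$, and $\mu(X)=D(X)$ whenever $D(X)>0$. The latter holds for every covering model. Indeed, such a model contains a positive point $p$, and $\sum p_xs^{h_x}=1$ for all $s$ forces $h=0$.

We next complete $\Lambda(X)$ so that no solution is lost when the data are specialised. Suppose that $D(X)>0$, and let $\pi:W\to\mathbb C^r$ be the normalisation of $\mathbb C^r$ in the function field of $\Lambda(X)$. Then $W$ is normal, $\pi$ is finite of degree $D(X)$, and $W$ shares a dense open subset $W_0$ with $\Lambda(X)$.

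The $p_i$ are rational functions on $W$. For a prime divisor $E$ of $W$, let $h_E$ be the vector of their orders along $E$. We say that $E$ is ***at infinity*** if $h_E\ne0$. There are finitely many such divisors. By normality, $p$ is a morphism to $T$ outside their union. Three facts will be used.

**(a)** If $E$ is at infinity, then $\pi(E)=h_E^\perp$. For inclusion, apply (3) to a curve that crosses $E$ transversally at a general point. Equality follows since $\pi$ is finite.

**(b)** For a subtorus $\sigma$ and general $u\in\sigma^\perp$, the image $\bar p$ of $p$ in $T/\sigma$ is a morphism near every point of $\pi^{-1}(u)$. Indeed, by (a), this fibre meets a divisor $E$ at infinity only if $h_E\in\sigma$. The coordinates of $\bar p$ have order zero along such divisors.

**(c)** Let $(p^k,u^k)$ be a sequence in $\Lambda(X)$ with $u^k\to u$. After arbitrarily small changes, its terms lie in $W_0$. Since $\pi$ is proper, a subsequence then converges in $W$ to a point of $\pi^{-1}(u)$.

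**Lemma 2.** *For every subtorus $\sigma$, one has $\mu(X/\sigma)\le\mu(X)$.*

*Proof.* Replace $\sigma$ by the preimage of $S(X/\sigma)$, which contains $S(X)$, and factor out $S(X)$. We may then assume that $D(X)$ and $D(X/\sigma)$ are positive.

Take a general $u\in\sigma^\perp$. Each critical point $q$ of $X/\sigma$ is the image of a smooth point $p^0$ of $X$, and $(p^0,u)\in\Lambda(X)$. By (c), applied to a constant sequence, and by (b), some point of $\pi^{-1}(u)$ has $\bar p=q$. So this fibre has at least $D(X/\sigma)$ points, and Proposition 3 applies. ∎

For $w\in\mathbb Z^r$, let $\mathcal X$ be the closure in $\mathbb C\times T$ of $\{(s,s^{-w}p):s\ne0,\ p\in X\}$. Its fibre at $s=0$ is the initial degeneration used in tropical geometry. This fibre consists of the limits in $T$ of sequences $s_k^{-w}p^k$ with $s_k\to0$ and $p^k\in X$. We call its irreducible components, if there are any, the ***$w$-limits*** of $X$. Each has the same dimension as $X$ and is invariant under $s^w$.

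The next lemma is a deletion–restriction inequality. Its closest relatives are the identity of Huh (2013, Corollary 3.2) for smooth varieties and the inequality of Gross and Rodriguez (2014, Corollary 12) for one vanishing count. Here the variety and its limit are arbitrary, and the direction to be deleted is found in the proof.

**Lemma 3.** *Let $D(X)>0$ and let $X'$ be a $w$-limit of $X$ with $w\ne0$. Then there is a one-dimensional subtorus $\eta$ with*

$$D(X)\ge D(X/\eta)+\mu(X').$$

*Proof.* We first approximate critical points of $X'$ by translates of critical points of $X$. In the normalisation of $\mathcal X$, take a component of $\{s=0\}$ that maps onto $X'$. Near a general point of it, there are holomorphic coordinates $(z,\zeta)$ in which the map to $\mathcal X$ reads $(z^a,\xi(z,\zeta))$ with $a\ge1$, and $\xi(0,\cdot)$ is an immersion into $X'$. For small $z\ne0$, the map $\xi(z,\cdot)$ is then an immersion into $z^{-aw}X$.

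At smooth image points, the spaces $\tau$ are spanned by the vectors $\partial\log\xi/\partial\zeta_j$. These spaces, and hence their annihilators, vary continuously up to $z=0$, and translation does not change them. Thus, for general $p'\in X'$ and every $u$ with $(p',u)\in\Lambda(X')$, there are $(p^k,u^k)\in\Lambda(X)$ and $s_k\to0$ with

$$u^k\to u,\qquad s_k^{-w}p^k\to p'. \tag{4}$$

We next find $\eta$. Put $\sigma=S(X')$, so that $w\in\sigma$. Let $(q,u)$ be a general point of $\Lambda(X'/\sigma)$, and apply (4) to a general $p'$ above $q$. The $p^k$ leave every compact subset of $T$, while their images in $T/\sigma$ tend to $q$. By (b) and (c), there is a point of $\pi^{-1}(u)$ that lies on a divisor at infinity and has $\bar p=q$.

There are finitely many such divisors, and $\Lambda(X'/\sigma)$ is irreducible. So for one of them, $E$, the image under $(\bar p,\pi)$ of the part where $\bar p$ is defined contains a dense open subset of $\Lambda(X'/\sigma)$. Therefore $E$ has at least $\mu(X')$ points over a general $u\in\sigma^\perp$. By (a) and Proposition 3, the finite map $E\to h_E^\perp$ has degree at least $\mu(X')$. Let $\eta$ be the subtorus $\{s^{h_E}\}$.

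Finally, take a general $u\in\eta^\perp=h_E^\perp$. The fibre $\pi^{-1}(u)$ has at least $\mu(X')$ points on $E$. It avoids the singular locus of $W$ and all intersections of two divisors at infinity, since these have dimension at most $r-2$. Near any of its points on a divisor $E'$ at infinity, we therefore have $p_i=z^{h_{E',i}}$ times a unit, with $z$ a local equation of $E'$. Along a sequence approaching such a point, $p$ has no limit in $T$.

Each of the $D(X/\eta)$ critical points of $X/\eta$ for $u$ lifts to a pair $(p^0,u)\in\Lambda(X)$. By (c), this gives a point of $\pi^{-1}(u)$ that is approached by a sequence with $p\to p^0$. That point is on no divisor at infinity, so $p$ is defined there and equals $p^0$. We obtain $D(X/\eta)$ distinct points of the fibre outside $E$, and Proposition 3 gives the inequality. ∎

To apply Lemma 3 repeatedly, we need many limits that in turn have many limits.

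**Definition 2.** *Every variety is $(0,m)$-rich. For $t\ge1$, a variety is $(t,m)$-rich if it has a $(t-1,m)$-rich $w$-limit for each of $m$ linearly independent integer vectors $w$. For $m\le0$, nothing is required.*

Unlike a large ML degree, richness is inherited by larger varieties.

**Lemma 4.** *Let $\varphi$ be a homomorphism of tori with a kernel of dimension $a$, followed by a translation. If $Z$ is $(t,m)$-rich and the variety $X$ contains $\varphi(Z)$, then $X$ is $(t,m-a)$-rich.*

*Proof.* We have $\varphi(s^{-w}p)=s^{-\bar w}\varphi(p)$, where $w\mapsto\bar w$ is linear with a kernel of rank $a$. So $\varphi$ maps each $w$-limit of $Z$ into a $\bar w$-limit of $X$. Among $m$ independent vectors $w$, at least $m-a$ have independent images. Induction on $t$ gives the claim. ∎

**Theorem 3.** *If a variety $X$ of dimension $d$ is $(t,m)$-rich and $m\ge2d$, then*

$$\mu(X)\ge\binom{m-2d+t}{t}.$$

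*Proof.* We call $\delta=m-2d$ the excess, and use induction on $t$ and, for fixed $t$, on the dimension of the torus. For $t=0$ or $\delta=0$, the claim is $\mu(X)\ge1$. So let $t,\delta\ge1$.

If $S(X)$ has dimension $a\ge1$, then $X/S(X)$ has dimension $d-a$ and is $(t,m-a)$-rich. Its excess is $\delta+a$, and induction applies. We may therefore assume that $D(X)>0$.

Choose a $(t-1,m)$-rich $w$-limit $X'$ with $w\neq0$, and take $\eta$ from Lemma 3. The variety $X/\eta$ has dimension at most $d$ and is $(t,m-1)$-rich. If $D(X/\eta)>0$, then

$$D(X)\ge D(X/\eta)+\mu(X')\ge\binom{\delta-1+t}{t}+\binom{\delta+t-1}{t-1}=\binom{\delta+t}{t}.$$

If $D(X/\eta)=0$, then $S(X/\eta)$ has dimension $a\ge1$ by Lemma 1. The quotient of $X/\eta$ by this subtorus has dimension at most $d-a$ and is $(t,m-1-a)$-rich. Its excess is at least $\delta-1+a\ge\delta$. Induction and Lemma 2 give the claim in this case too. ∎

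Our rich varieties come from affine spaces. A ***wall*** of an affine subspace $F$ of $\mathbb C^K$ is a hyperplane of $F$ of the form $F\cap\{p_x=0\}$. Several coordinates may define the same wall, which is then counted once.

**Definition 3.** *Every affine subspace is $(0,m)$-deep. For $t\ge1$, it is $(t,m)$-deep if at least $m$ of its walls are $(t-1,m)$-deep.*

**Corollary 1.** *Let $F\subseteq\mathbb C^K$ be a $(t,m)$-deep affine space, $t\ge1$, that lies in no coordinate hyperplane. Suppose that, up to a constant factor, $F$ is contained in the Zariski closure of the regression of $g$. Then every covering model with $d\le m/2$ parameters has ML degree at least*

$$\binom{m-2d+t}{t}\ \ge\ \Big(1+\frac{m-2d}{t}\Big)^{t}.$$

*Proof.* For any affine space $F$, omit the coordinates that vanish identically on it, and let $F^\circ$ be its part in the torus of the remaining coordinates. We show by induction on $t$ that $F^\circ$ is $(t,m)$-rich if $F$ is $(t,m)$-deep.

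Let $F'$ be a wall, with affine equation $\lambda=0$, and let $w$ be the indicator vector of the coordinates that define it. On $F$, these coordinates are $p_x=b_x\lambda$ with $b_x\ne0$. Approaching $F'$ along lines on which $\lambda=s$ shows that $\{b\}\times F'^\circ$ lies in a $w$-limit of $F^\circ$. If $F'$ is $(t-1,m)$-deep, this limit is $(t-1,m)$-rich, by induction and Lemma 4. Different walls give vectors $w$ with disjoint supports, which completes the induction.

Multiplication by the fixed factors in (1) maps tables of conditional probabilities to joint tables. On the tori, this is an injective homomorphism followed by a translation. By Lemma 4, the covering model is $(t,m)$-rich, and Theorem 3 applies. ∎

## 5 The main results and their proofs

We begin by finding a large affine space within the regression of $g$. For unit weights, the following lemma is a weak form of a bound on the average size of a connected set, due to Jamison (1983) for trees and to Vince (2022) and Haslegrave (2022) for graphs. We adapt the device of extending a set along a shortest path to the weights $d_C$.

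**Lemma 5.** *Some node $o\in g$ satisfies $\sum_{C\ni o}d_C\ge d_g/3$.*

*Proof.* For a connected $C$ and $i\in g\setminus C$, fix a shortest path from $C$ to $i$, with nodes $j_1,\dots,j_l=i$ outside $C$. Assign to $(C,i)$ the pair $(C',j_1)$, where $C'=C\cup\{j_1,\dots,j_l\}$.

The set $C'\setminus\{j_1\}$ has at most two maximal connected subsets, and $C$ is one of them. Given $C$ and $C'$, the node $i$ is the one in $C'$ farthest from $C$. So the assignment is at most two-to-one. Since $d_C\le d_{C'}$,

$$\sum_Cd_C(n-|C|)\le2\sum_Cd_C|C|.$$

Hence $\sum_{o\in g}\sum_{C\ni o}d_C=\sum_Cd_C|C|\ge nd_g/3$. ∎

Let $V_C$ be the space of complex functions of the cells that depend only on the levels of $C\cup\mathrm{pa}(C)$ and sum to zero over the levels of each single variable in $C$. Its dimension is $d_C$. With $o$ from Lemma 5, put

$$V=\bigoplus_{C\ni o}V_C,\qquad F_0=1+V,\qquad \rho=1+\dim V.$$

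The linear span of $F_0$ has dimension $\rho$, and $d_g/3\le\rho\le K$.

**Lemma 6.** *Up to a constant factor, $F_0$ lies in the Zariski closure of the regression of $g$. It has $K$ distinct walls. Any $k$ coordinates, as linear forms on the span of $F_0$, have rank at least $k\rho/K$.*

*Proof.* Take a small real $\psi=\sum_{C\ni o}\psi_C$ in $V$ and the conditional distribution proportional to $1+\psi$. Its margin on $A\subseteq g$ is proportional to $1+\sum_{C\subseteq A}\psi_C$. This is uniform if $o\notin A$. Otherwise, all sets in the sum lie in the maximal connected subset $C_0$ of $A$ that contains $o$. The margin is then the product of a distribution on $C_0$, depending only on $\mathrm{pa}(C_0)$, and of a uniform distribution. So (2) holds, and the first claim follows on taking closures.

Order $g$ so that it starts with $o$ and every initial segment is connected. For each $i\in g$, choose a function $a_i$ of its levels that is injective, never zero, and sums to zero. The products of the $a_i$ over the initial segments belong to $V$, and their values determine the levels of $g$ one after another. The last product, multiplied by any function of the parents, also belongs to $V$. Hence the affine functions $1+\psi(x)$ of $\psi$ are nonconstant and pairwise different. As they have the same constant term, they define different walls.

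The span of $F_0$ is invariant under permutations of the levels of each variable, and these act transitively on the cells. The orthogonal projection onto the span thus has constant diagonal $\rho/K$. A principal submatrix of order $k$ has trace $k\rho/K$ and eigenvalues in $[0,1]$. Its rank, which is that of the $k$ linear forms, is therefore at least $k\rho/K$. ∎

The last statement is a form of the uncertainty principle of Donoho and Stark (1989).

On passing to a wall, other walls may merge. They do so when three linear forms become dependent, that is, when three points are collinear. Proposition 4 shows that this is rare for most choices of the wall.

**Lemma 7.** *For $0<\varepsilon<1$, the space $F_0$ is $(t,m)$-deep with $m=\lceil(1-\varepsilon/2)K\rceil$ and some integer $t\ge\varepsilon^2\rho/2400$.*

*Proof.* Put $\gamma=\varepsilon/4$, $\kappa=24K/\rho$ and $\lambda=3\kappa/\gamma$.

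Let $F$ be an affine subspace of codimension $j$ in $F_0$. The coordinates that do not vanish on its linear span define a set $P(F)$ of distinct points in the projective space of linear forms on that span. At most one point is constant on $F$, and the others correspond one-to-one to the walls of $F$. If the wall $F'$ corresponds to $z$, then the points of $P(F')$ correspond to the lines joining $z$ to other points of $P(F)$. Hence

$$|P(F')|\ge|P(F)|-1-\deg z. \tag{5}$$

We bound the number of points of degree above $\lambda$. Remove from $P(F)$, one at a time, points whose degree in the remaining set is below $\kappa$. Let $Q$ be the set left at the end.

If $Q$ is not empty, Proposition 4 shows that its rank is at most $1+12|Q|/\kappa=1+|Q|\rho/(2K)$. By Lemma 6, its rank is at least $|Q|\rho/K-j$, since restriction to a subspace of codimension $j$ lowers a rank by at most $j$. Therefore

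$$|Q|\le2(j+1)K/\rho .$$

Call an ordered pair of points special if their line contains a third point of the current set. Removing a point of degree $q$ destroys the $2q$ special pairs that contain it. It destroys at most $q$ others, which lie on lines with exactly three points. So at most $3\kappa K$ special pairs are destroyed in all. Every special pair of $P(F)$ whose first point is outside $Q$ is among them. Consequently, at most $3\kappa K/\lambda=\gamma K$ points outside $Q$ have degree above $\lambda$ in $P(F)$.

Call $F$ admissible if $|P(F)|\ge K-j(\lambda+1)$. By Lemma 6, $F_0$ is admissible. By (5), a wall of an admissible $F$ is admissible if its point has degree at most $\lambda$. The number of admissible walls of an admissible $F$ is thus at least

$$K-j(\lambda+1)-1-\gamma K-\frac{2(j+1)K}{\rho}\ \ge\ (1-\gamma)K-\frac{75(j+1)K}{\gamma\rho},$$

where we used $\rho\le K$. For $j+1\le\gamma^2\rho/75=\varepsilon^2\rho/1200$, this is at least $(1-\varepsilon/2)K$.

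Downward induction on $j$ now shows that $F_0$ is $(t,m)$-deep for $t=\lfloor\varepsilon^2\rho/1200\rfloor$. By Lemma 6, it is also $(1,m)$-deep. The larger of these two values of $t$ is at least $\varepsilon^2\rho/2400$. ∎

For the comparison with the reduced model, we need an upper bound of the same form.

**Lemma 8.** *The ML degree of the regression of $g$ satisfies*

$$D_g\le(36nK)^{d_g}\qquad\text{and}\qquad D_g\le(36K/d_g)^{9d_g}.$$

*Proof.* Let $f_x(\theta)$ be the conditional cell probabilities in the parameters of Proposition 1, and let $u_x$ be the counts of the cells. With $K$ additional unknowns $z_x$, the likelihood equations are

$$z_xf_x(\theta)=1\ \text{ for each cell }x,\qquad \sum_xu_xz_x\,\partial f_x/\partial\theta_j=0\ \text{ for each }j.$$

Call a parameter small if its connected set has at most $n/4$ nodes, and let $d'$ be the number of small parameters. Every equation has degree at most $1$ in $z$, at most $n$ in the small parameters and at most $3$ in the others. Proposition 2 and $d_g\le K$ give

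$$D_g\le\binom{K+d_g}{d_g}\,6^{d_g}n^{d'}\le(36K/d_g)^{d_g}\,n^{d'}.$$

This implies the first bound, and also the second if $d'=0$.

In a uniformly chosen cell, the responses differ from their reference levels independently, each with probability at least $1/2$. The ratio $d'/K$ is at most the probability that no more than $n/4$ of them do so. By Hoeffding's inequality, $d'\le K\exp(-n/8)$. For $d'>0$, it follows that

$$n^{d'}\le\exp(nd')\le(3K/d')^{8d'}\le(3K/d_g)^{8d_g},$$

since $y\log(3K/y)$ increases on $(0,K]$. ∎

**Theorem 1** (restated). *Every covering model for the regression of $g$ with at most $(1-\varepsilon)K/2$ parameters has ML degree $D\ge(36K/d_g)^{\varepsilon^2d_g/7200}\ge D_g^{\varepsilon^2/64800}$.*

*Proof.* Let the covering model have $d$ parameters, and take $t$ and $m$ from Lemma 7. Then $m-2d\ge\varepsilon K/2$ and $t\ge t_0=\varepsilon^2d_g/7200$. For $y>0$, the expression $(1+y/t)^t$ increases with $t$. Lemma 6 and Corollary 1 therefore give

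$$D\ge\Big(1+\frac{\varepsilon K}{2t_0}\Big)^{t_0}\ge(36K/d_g)^{t_0}.$$

The second inequality follows from Lemma 8. ∎

The reduced model covers itself, so Theorem 1 and Lemma 8 also determine its own ML degree on the logarithmic scale.

**Corollary 2.** *If $d_g\le(1-\varepsilon)K/2$, then $\log D_g$ lies between two positive multiples of $d_g\log(K/d_g)$, with factors that depend only on $\varepsilon$.*

Lemma 7 uses only a small share of the parameters. For spiders with three or more legs, nearly all of them can be used. We hold a few at algebraically independent values, which prevents most walls from merging.

**Theorem 2** (restated). *For binary spiders with fixed $\ell\ge2$ and $L\to\infty$: (i) some covering model has ML degree one and $2^{n-1}+\ell(2^L-1)$ parameters; (ii) every covering model with at most $(1-1/n)2^{n-1}$ parameters has $\log_2D\ge(1-o(1))nL^\ell$; (iii) for $\ell\ge3$, one has $\log_2D_g=(1+o(1))nL^\ell$ and hence $D\ge D_g^{1-o(1)}$ in (ii), while for $\ell=2$, one has $D\ge D_g^{1/2-o(1)}$.*

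*Proof.* (i) By (2), the $\ell$ legs are mutually independent. Retain only this constraint. Each leg then has an arbitrary distribution, and the central variable has an arbitrary conditional distribution given all legs. This gives the stated number of parameters. The likelihood is a product of unconstrained multinomial likelihoods, so the ML degree is one.

(ii) Code the levels as $\pm1$ and put $\chi_A(x)=\prod_{i\in A}x_i$. Condition (2) says that the expectation of $\chi_A$ factorises over the maximal connected subsets $C$ of $A$. The closure of the model therefore consists of the tables

$$2^np_x=\sum_{A\subseteq N}\theta_A\chi_A(x),\qquad\theta_A=\prod_C\theta_C,\qquad\theta_\emptyset=1, \tag{6}$$

with arbitrary complex $\theta_C$ for the connected sets.

Put $b=\lceil\sqrt L\rceil$ and $a=L-b$. Let $H$ consist of the centre and the first $b$ nodes of each leg. We call the other $a$ nodes of a leg its tail. For $j\in\{0,\dots,a\}^\ell$, let $P_j$ consist of the first $j_i$ nodes of tail $i$, for $i=1,\dots,\ell$. Put $H^+=H\cup P_{(1,\dots,1)}$. The connected sets containing $H^+$ form the family

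$$\mathcal I=\{H\cup P_j:\ j\in\{1,\dots,a\}^\ell\}.$$

Set $\theta_C=0$ if $C$ misses $H^+$. If $C$ meets $H^+$ without containing it, fix $\theta_C$, choosing these values algebraically independent over $\mathbb Q$. Leave $\theta_C$ free for $C\in\mathcal I$.

Let $\mathcal A$ be the family of sets all of whose maximal connected subsets meet $H^+$, the empty set included. Only members of $\mathcal A$ contribute to (6), and those that contain $H^+$ are exactly the members of $\mathcal I$. So (6) becomes

$$2^np_x=c_x+\theta\cdot v_x,\qquad v_x=(\chi_C(x))_{C\in\mathcal I},\qquad c_x=\sum_{A\in\mathcal A\setminus\mathcal I}\theta_A\chi_A(x).$$

This defines an affine space $F$ of dimension $a^\ell$ in the closure of the model, lying in no coordinate hyperplane. The $\theta_A$ in $c_x$ are distinct monomials in the fixed values, and so are linearly independent over $\mathbb Q$.

Put $\beta=L^{-1/2}$ and $t=\lfloor(1-\beta)a^\ell\rfloor$. Let $B$ be a set of fewer than $t$ cells with linearly independent vectors $v_x$, and let $F_B$ be the subspace of $F$ on which their probabilities vanish. Call a cell $x$ ***new*** if $v_x$ is outside the span of these vectors and no cell of $B$ agrees with $x$ on $H$. A new cell defines the wall $F_{B\cup\{x\}}$ of $F_B$.

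We claim that different new cells $x,y$ define different walls. If they define the same one, there is a relation $\sum_z\gamma_zv_z=0$ supported on $B\cup\{x,y\}$, with $\gamma_y\ne0$. Its coefficients may be taken rational, because the $v_z$ are integer vectors. Evaluation at a point of the common wall gives $\sum_z\gamma_zc_z=0$. By the linear independence of the $\theta_A$, the two relations imply

$$\sum_z\gamma_z\chi_A(z)=0\qquad\text{for all }A\in\mathcal A.$$

The family $\mathcal A$ contains $A'\cup P_j$ for every $A'\subseteq H$ and every $j\in\{0,\dots,a\}^\ell$. The $\chi_{A'}$ span all functions of the levels of $H$. Hence

$$\sum_{z:\ z_H=y_H}\gamma_z\chi_{P_j}(z)=0\qquad\text{for all }j.$$

No cell of $B$ occurs in this sum. The choice $j=0$ shows that $x_H=y_H$ and $\gamma_x=-\gamma_y$. The other choices give $\chi_{P_j}(x)=\chi_{P_j}(y)$, so that $x$ and $y$ also agree on every tail. Thus $x=y$, which proves the claim.

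It remains to count the new cells. At most a fraction $t2^{-\ell b}$ of all cells agree on $H$ with a cell of $B$. Further,

$$v_x=\chi_H(x)\,z_1\otimes\dots\otimes z_\ell,$$

where $z_i\in\{\pm1\}^a$ lists the successive partial products of $x$ along tail $i$. For uniform $x$, the vector $(z_1,\dots,z_\ell)$ is uniform. By Lemma 9 in the Appendix, $v_x$ lies in the span belonging to $B$ for at most a fraction $(1-2^{-\ell})^{\beta a}$ of all cells. Both fractions decrease exponentially in $\sqrt L$.

For large $L$, there are therefore at least $m=\lceil(1-\frac1{2n})2^n\rceil$ new cells for every such $B$. By downward induction on $|B|$, the space $F$ is $(t,m)$-deep. For $d\le(1-1/n)2^{n-1}$, we have $m-2d\ge2^n/(2n)$, and Corollary 1 gives

$$\log_2D\ge t\,\big(n-\log_2(2nt)\big)=(1-o(1))\,nL^\ell .$$

(iii) Counting the connected sets with and without the centre gives

$$d_g=(L+1)^\ell+\ell L(L+1)/2.$$

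This is $(1+o(1))L^\ell$ for $\ell\ge3$ and $(2+o(1))L^2$ for $\ell=2$. The first bound of Lemma 8 gives $\log_2D_g\le(1+o(1))\,nd_g$. Since (ii) applies also to the reduced model itself, all statements in (iii) follow. ∎

Notice that adding edges enlarges a model. The bound in (ii) thus holds for every binary covariance graph that contains the spider as a spanning subgraph, for instance for cycles and rectangular grids with an odd number of nodes, taking $\ell=2$.

The scope of the results is limited in three ways. First, the ML degree measures the algebraic complexity of exact estimates, not the running time of an iterative method. A regression with a complete covariance graph has a concave log-likelihood (Drton, 2009) and may still have a large ML degree. Second, one half is the best fraction valid for all regression graphs, but the threshold may be higher for a particular graph or for variables with more than two levels. Third, the proofs rely on the multinomial likelihood and give no statement on Gaussian responses.

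## Appendix: Details of the count of sign tensors

**Lemma 9.** *Let $0<\beta<1$ and let $U$ be a subspace of $(\mathbb C^a)^{\otimes\ell}$ of dimension at most $(1-\beta)a^\ell$. The fraction of $(z_1,\dots,z_\ell)\in(\{\pm1\}^a)^\ell$ with $z_1\otimes\dots\otimes z_\ell\in U$ is at most $(1-2^{-\ell})^{\beta a}$.*

*Proof.* Let $S$ be the set of these points, assumed nonempty. Fix a monomial order in the $\ell a$ variables $z_{ij}$. As usual in the theory of Gröbner bases, call a monomial standard if it is not the leading monomial of a polynomial vanishing on $S$. The standard monomials form a basis of the functions on $S$, so there are $|S|$ of them. They are square-free, because $z_{ij}^2=1$ on $S$, and every divisor of a standard monomial is standard.

The $a^\ell$ monomials $z_{1j_1}\cdots z_{\ell j_\ell}$ span on $S$ a space of dimension at most $\dim U$. So at least $\beta a^\ell$ of them are not standard. Divide their index vectors into $a^{\ell-1}$ classes of size $a$ by adding multiples of $(1,\dots,1)$ modulo $a$. Some class contains at least $\beta a$ nonstandard monomials, and no two monomials in a class share a variable.

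A standard monomial is divisible by none of these. The fraction of all $2^{\ell a}$ square-free monomials with this property is at most $(1-2^{-\ell})^{\beta a}$. ∎

## References

Améndola, C., Oldekop, J. and Wiesmann, M. (2025). The maximum likelihood degree of toric models is monotonic. arXiv:2507.02719.

Barak, B., Dvir, Z., Wigderson, A. and Yehudayoff, A. (2013). Fractional Sylvester–Gallai theorems. *Proc. Natl. Acad. Sci. USA* **110**, 19213–19219.

Boege, T., Petrović, S. and Sturmfels, B. (2022). Marginal independence models. *Proc. ISSAC 2022*. arXiv:2112.10287.

Catanese, F., Hoşten, S., Khetan, A. and Sturmfels, B. (2006). The maximum likelihood degree. *Amer. J. Math.* **128**, 671–697.

Cox, D. R. and Wermuth, N. (1990). An approximation to maximum likelihood estimates in reduced models. *Biometrika* **77**, 747–761.

Donoho, D. L. and Stark, P. B. (1989). Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* **49**, 906–931.

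Drton, M. (2009). Discrete chain graph models. *Bernoulli* **15**, 736–753.

Drton, M. and Richardson, T. S. (2008a). Binary models for marginal independence. *J. Roy. Statist. Soc. B* **70**, 287–309.

Drton, M. and Richardson, T. S. (2008b). Graphical methods for efficient likelihood inference in Gaussian covariance models. *J. Mach. Learn. Res.* **9**, 893–914.

Duarte, E., Marigliano, O. and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli* **27**, 135–154.

Dvir, Z., Saraf, S. and Wigderson, A. (2014). Improved rank bounds for design matrices and a new proof of Kelly's theorem. *Forum Math. Sigma* **2**, e4.

Gross, E. and Rodriguez, J. I. (2014). Maximum likelihood geometry in the presence of data zeros. *Proc. ISSAC 2014*. arXiv:1310.4197.

Haslegrave, J. (2022). The path minimises the average size of connected induced subgraphs. *Discrete Math.* **345**, 112799.

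Huh, J. (2013). The maximum likelihood degree of a very affine variety. *Compos. Math.* **149**, 1245–1266.

Huh, J. (2014). Varieties with maximum likelihood degree one. *J. Algebr. Stat.* **5**, 1–17.

Jamison, R. E. (1983). On the average number of nodes in a subtree of a tree. *J. Combin. Theory B* **35**, 207–223.

Morgan, A. and Sommese, A. (1987). A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.* **24**, 101–113.

Sattelberger, A.-L. and van der Veer, R. (2023). Maximum likelihood estimation from a tropical and a Bernstein–Sato perspective. *Int. Math. Res. Not.* arXiv:2101.03570.

Selyanin, F. (2025). Newton numbers, vanishing polytopes and algebraic degrees. arXiv:2507.03661.

Shafarevich, I. R. (2013). *Basic algebraic geometry 1* (3rd ed.). Springer, Heidelberg.

Vince, A. (2022). A lower bound on the average size of a connected vertex set of a graph. *J. Combin. Theory B* **152**, 153–170.

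Wermuth, N. and Sadeghi, K. (2012). Sequences of regressions and their independences. *TEST* **21**, 215–252. arXiv:1103.2523.
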